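\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}[lemma]{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\rk}{\operatorname{rk}}

\title{Broadcasting with faulty nodes and unbounded fan-in: a second-order term below $\log\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One computer in a complete network of $N$ computers holds a piece of information, and each of the others works independently with a fixed probability $0<p<1$. An informed computer can send one message per step. Messages may have any length, and a computer may receive any number of them at once. Grinshpon and Gurel-Gurevich showed that the optimal time to inform all working computers is $(1+o(1))\log_{1+p}N$. How large is the second-order term?

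We give an algorithm which, with high probability, finishes in $\log_{1+p}N+O\big((\log\log N\cdot\log\log\log N)^{1/3}\big)$ steps. We also prove that no algorithm has a bounded second-order term. Simultaneous reception is essential for our upper bound: if a computer can only be sent a bounded number of messages per step, the second-order term is $\Omega(\log\log N)$.
\end{abstract}

\section{Introduction and results}

We study the broadcasting model of Grinshpon and Gurel-Gurevich \cite{GG}. A source in a complete network of $N$ nodes has to inform all \emph{active} nodes, where every other node is active independently with a fixed probability $0<p<1$. In each step, each informed node may send one message, and it is not told whether the recipient is active. The model restricts neither the length of a message nor the \emph{fan-in}, the number of messages a node receives in one step. Write
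$$L=\log_{1+p}N=\frac{\log N}{\log(1+p)} .$$
The main result of \cite{GG} is that $L+o(\log N)$ steps suffice with high probability (that is, with probability tending to $1$ as $N\to\infty$), while $L-\omega(1)$ steps do not.

Random gossip informs a constant fraction of the nodes in about $L$ steps, so the difficulty lies in reaching the rest. A natural method is to let groups of nodes share out the remaining work. A group needs order $\log N$ members if no group in the network is to fail, and passing instructions to that many nodes takes order $\log\log N$ steps. Our main result is that one can do much better than this.

First, we introduce the \emph{grid algorithm}. It uses groups of only $(\log N)^{o(1)}$ nodes, called blocks, and allows some of them to fail. Blocks are labelled by the points of a sparse subset of a high-dimensional grid. Certain coordinate subspaces of the grid have a head, who learns which blocks in that subspace have failed. A head has time to make up for only $(\log N)^{o(1)}$ failed blocks, and does not consult the other heads. Nevertheless, there is a selection rule under which each of up to $\log N$ failed blocks in a grid is chosen by some head, however the failures are arranged.

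\begin{thm}\label{main}
Fix $0<p<1$, and let message length and fan-in be unrestricted. There is a constant $C=C(p)$ such that, with high probability, the grid algorithm informs all active nodes within
$$\frac{\log N}{\log(1+p)}+C\big(\log\log N\cdot\log\log\log N\big)^{1/3}$$
steps.
\end{thm}

Second, we improve the lower bound of \cite{GG}. That bound counts messages, and leaves open the possibility of finishing by time $L+O(1)$. We rule this out.

\begin{thm}\label{unbounded}
For every fixed $0<p<1$ there is a function $g(N)\to\infty$ such that any algorithm in this model, with high probability, needs more than $L+g(N)$ steps to inform all active nodes.
\end{thm}

Unlike the algorithms of \cite{GG}, the grid algorithm relies on a node reading many messages in one step. Our last result shows that this cannot be avoided. An algorithm has \emph{fan-in at most $\Delta$} if, whatever the active set and the random choices are, no node is addressed by more than $\Delta$ messages in one step.

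\begin{thm}\label{fanin}
Fix $0<p<1$ and let $1\le\Delta\le(\log N)^{o(1)}$ be an integer. Any algorithm with fan-in at most $\Delta$, with high probability, needs at least
$$L+(1-o(1))\frac{\log\log N}{\log(\Delta+1)}$$
steps to inform all active nodes.
\end{thm}

Note that Theorems \ref{main} and \ref{unbounded} do not match. The function $g$ given by our proof grows extremely slowly, and we do not determine the true order of the second-order term. We count only communication steps, and make no claim about networks of practical size.

\section{Related Works}

Random gossip without faults was analyzed by Frieze and Grimmett \cite{FG} and by Pittel \cite{Pittel}. When each message arrives independently with probability $p$, Doerr and Kostrygin \cite{DK} showed that its expected running time is $L+\frac1p\log N+O(1)$. Broadcasting with faulty nodes, in models where a caller learns whether its call succeeded, was studied by Gasieniec and Pelc \cite{GP}, Diks and Pelc \cite{DP}, and Doerr, Doerr, Moran and Moran \cite{DDMM}. The last two papers achieve time $O(\log N)$.

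The closest work is \cite{GG}, whose bounds are the best published ones that we know of for this model. Its fastest algorithm follows random gossip by a correction phase on segments of $\sqrt{\log N}$ nodes. Gossip followed by correction also appears in Hoefler, Barak, Shiloh and Drezner \cite{HBSD}, and our algorithm has this overall form too.

Several of our ingredients come from elsewhere. Lemma \ref{gossip} is a version of the standard analysis of the growth phase of gossip \cite{Pittel,DK}. Lemma \ref{roll} uses the robustness of expanders, in the manner of Alon and Chung \cite{AC}, Upfal \cite{Upfal} and \cite{DP}. The family of coordinate sets in Section \ref{sec:select} is modelled on the states of Stoeckl's deterministic streaming algorithm for finding a missing item \cite{Stoeckl}. Lemma \ref{sparse} is a random coding argument for a form of list recovery (see \cite{GI}). The proof of Theorem \ref{unbounded} adapts the degree-gap argument used for superconcentrators by Dolev, Dwork, Pippenger and Wigderson \cite{DDPW}, and for parallel machines by Chaudhuri and Radhakrishnan \cite{CR}. The proof of Theorem \ref{fanin} uses the polynomial degree method of Dietzfelbinger, Kuty{\l}owski and Reischuk \cite{DKR}. Both lower bounds start from the counting argument of \cite{GG}.

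\section{Preliminaries}

The nodes are named $0,\dots,N-1$, and they know $N$ and $p$. The \emph{status} of a node is active or inactive, and it never changes. At time $0$ only node $0$, the source, is informed. It is active. In each step, each informed node may send one message to a node of its choice. An active node reads all messages addressed to it, becomes informed, and may send from the next step on. Uninformed nodes send nothing. As in \cite{GG}, extra data can be attached to a message for free, so every message carries the time and the name of its sender. Let $T$ be the first time at which all active nodes are informed. Logarithms without a base are natural, implicit constants depend only on $p$, and $N$ is assumed to be large.

A node that knows $j$ active nodes, itself included, can pass data to all of them in $\lceil\log_2j\rceil$ steps along a binomial tree. We call this \emph{doubling}.

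Besides Chernoff's bound, we use three standard facts.
\begin{itemize}
\item \emph{Bounded differences} \cite{McD}. If $Z$ is a function of $n$ independent variables, and changing one of them changes $Z$ by at most $b$, then $\Pr(Z\le\E Z-x)\le\exp(-2x^2/(nb^2))$ for $x>0$.
\item \emph{Sampling without replacement} \cite{Hoeffding}. If $Y$ is a uniformly random subset of $X$ of size $\alpha|X|$, and $X'\subseteq X$ is fixed, then $\Pr(|Y\cap X'|\le(\alpha-x)|X'|)\le\exp(-2x^2|X'|)$ for $x>0$.
\item \emph{Expanders.} For every $\epsilon>0$ there is $d$ such that for all large $M$ there is a $d$-regular multigraph on $M$ vertices in which all vertex sets $Z,Z'$ satisfy
\begin{equation}\label{mixing}
\Big|e(Z,Z')-\frac{d|Z||Z'|}{M}\Big|\le\epsilon d\sqrt{|Z||Z'|}.
\end{equation}
Here $e(Z,Z')$ is the sum of the adjacency matrix over $Z\times Z'$. This follows from Friedman's theorem \cite{Friedman} and the expander mixing lemma (see \cite{HLW}).
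\end{itemize}

The algorithm uses two subroutines. The first is random gossip inside a set $X$ of uninformed nodes. To \emph{seed} $X$ is to send messages from outside $X$ to independent uniformly random nodes of $X$. In a step of \emph{gossip in $X$}, each informed node of $X$ sends a message to an independent uniformly random node of $X$. (A node that draws itself stays idle.)

\begin{lemma}\label{gossip}
There are constants $0<c<1$ and $m_0$, depending only on $p$, with the following property. Let $X$ consist of $M$ uninformed nodes, each active independently with probability $p$, and let $m_0\le m\le\sqrt M$ be an integer. Seed $X$ with a fixed number of messages, at least $m$, and then gossip in $X$ for $\tau\ge\log_{1+p}(M/m)$ steps. Let $Y$ be the resulting set of informed nodes of $X$. Then
$$\Pr(|Y|<2cM)\le\exp(-m^{1/4}),$$
and for every fixed $X'\subseteq X$,
$$\Pr\big(|Y|\ge2cM\text{ and }|Y\cap X'|<c|X'|\big)\le\exp(-2c^2|X'|).$$
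\end{lemma}

\begin{proof}
Except with probability $\exp(-2M^{1/3})$, at least $pM-M^{2/3}$ nodes of $X$ are active. Fix such statuses. Suppose that at most $y$ nodes of $X$ are informed, where $1\le y\le pM/8$, and that $y$ random messages are sent. The expected number of newly informed nodes is at least
$$(pM-M^{2/3}-y)\Big(\frac yM-\frac{y^2}{2M^2}\Big)\ge y\Big(p-y^{-1/3}-\frac{2y}M\Big).$$
By bounded differences, except with probability $\exp(-2y^{1/3})$, the actual number is at least $y(p-\theta(y))$, where $\theta(y)=2y^{-1/3}+2y/M$. If $m_0$ is large, then $\theta(y)\le p/2$ in the range $pm/2\le y\le pM/8$, and this range contains $m$.

Let $y_t$ be the number of informed nodes after $t$ steps of gossip. We apply the estimate to the first $m$ seeding messages, and then to each step that starts with $y_t\le pM/8$. As long as it does not fail, we have $y_0\ge pm/2$ and
\begin{equation}\label{growth}
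y_{t+1}\ge(1+p-\theta(y_t))\,y_t\ge(1+p/2)\,y_t .
\end{equation}
The total failure probability is at most
$$e^{-2M^{1/3}}+e^{-2m^{1/3}}+\sum_{t\ge0}\exp\Big(-2\big((1+p/2)^tpm/2\big)^{1/3}\Big)\le\exp(-m^{1/4}),$$
if $m_0$ is large. Suppose there is no failure and $y_\tau\le pM/8$. By the second inequality in \eqref{growth}, both $\sum_{t<\tau}y_t^{-1/3}$ and $\sum_{t<\tau}y_t/M$ are bounded by geometric series, so $\sum_{t<\tau}\theta(y_t)=O(1)$. The first inequality then gives $y_\tau\ge c'(1+p)^\tau y_0\ge c'pM/2$ for some $c'=c'(p)>0$. The first claim follows with $2c=\min(p/8,c'p/2)$.

Without the conditioning on statuses, the law of $Y$ is invariant under permutations of $X$. So $Y$ is uniform given its size, and the second claim follows from the bound for sampling without replacement.
\end{proof}

From now on $c$ is the constant of Lemma \ref{gossip}. The second subroutine, the \emph{roll call}, lets the informed nodes of a set find each other.

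\begin{lemma}\label{roll}
Let $X$ be a fixed set of $M$ nodes, with $M$ large, and let $Y$ be the set of its nodes that are informed at a fixed time. There is a deterministic procedure of $O(\log M)$ steps, in which only nodes of $Y$ send and only nodes of $X$ are addressed, such that either every node of $Y$ outputs the set $Y$, or no node outputs anything. The first alternative holds whenever $|Y|\ge cM$.
\end{lemma}

\begin{proof}
Fix in advance a graph $G$ on $X$ satisfying \eqref{mixing} with $\epsilon=c/16$, and put $\rho=\lceil\log_2M\rceil$. Let $H$ be the set of nodes of $Y$ whose ball of radius $\rho$ in the induced graph $G[Y]$ has more than $cM/8$ nodes. By \eqref{mixing}, any two sets with more than $cM/8$ nodes are joined by an edge. Hence any two nodes of $H$ are within distance $2\rho+1$ in $G[Y]$.

The procedure begins with $3\rho+1$ rounds of $d$ steps each. In a round, each node of $Y$ sends to its neighbours the names of all members of $Y$ that it knows. Afterwards each node of $Y$ knows its ball of radius $3\rho+1$ in $G[Y]$. It can therefore tell whether it belongs to $H$, and if it does, it can compute $H$. If $|H|\le cM/8$, nothing more happens. Otherwise the nodes of $H$ divide $X$ evenly between them, and send the name $\min H$ to all of $X$ in $\lceil8/c\rceil$ steps. In the next step all nodes of $Y$ send their names to $\min H$, which then passes the set $Y$ to its members by doubling.

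It remains to show that $|Y|\ge cM$ implies $|H|>cM/8$. By \eqref{mixing}, $e(Y,Y)>cd|Y|/2$. Starting with $Y'=Y$, repeatedly delete from $Y'$ a node $u$ with $e(\{u\},Y')<cd/4$. A deletion reduces $e(Y',Y')$ by less than $cd/2$, so the process ends with $Y'\neq\emptyset$. Let $Z\subseteq Z'$ be balls in $G[Y']$ with the same centre and consecutive radii. If $|Z'|\le cM/8$, then
$$\frac{cd}4|Z|\le e(Z,Z')\le\frac{cd}8|Z|+\frac{cd}{16}\sqrt{|Z||Z'|},$$
so $|Z'|\ge4|Z|$. Since $4^\rho>M$, every ball of radius $\rho$ in $G[Y']$ has more than $cM/8$ nodes. Thus $Y'\subseteq H$ and $|Y'|>cM/8$.
\end{proof}

\section{The Selection Rule}\label{sec:select}

This section is purely combinatorial. For a large integer $s$, we construct a set $U$ and $2^{O(s)}$ partitions of $U$ into large cells. Some points of $U$ are marked. Each cell sees only its own marked points, and selects $2^{O(s)}$ of them. We show that every marked point can be selected, even when there are $2^{\Omega(s^3/\log s)}$ marked points. This is where the cube root in Theorem \ref{main} comes from.

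Put
$$h=\Big\lceil\frac{s}{\log_2s}\Big\rceil,\quad k=s^h,\quad\ell=h(s-1),\quad\beta=2^s,\quad B=6k\beta,\quad R=2^{s^3}.$$
Then $k\le s2^s\le4^s$. Identify $[k]=\{1,\dots,k\}$ with the leaves of a complete $s$-ary tree of height $h$. Let $\I$ be the family of sets obtained by choosing a nonempty set of children of one internal vertex and taking all leaves of their subtrees. It contains $[k]$ and all singletons, and
$$D:=|\I|\le k2^s\le8^s.$$

Let $I\in\I$ with $|I|\ge2$. Then $I$ is the union of the leaf sets of $j$ children of its lowest common ancestor, where $2\le j\le s$. We call these $j$ sets the \emph{pieces} of $I$. If the children have height $a$, define the \emph{rank} of $I$ by
$$\rk(I)=a(s-1)+j-1 .$$
Singletons have rank $0$. With this definition, the set of all leaves of a subtree of height $a$ has rank $a(s-1)$. It follows that $\rk([k])=\ell$ and that
\begin{equation}\label{rank}
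I\setminus P\in\I\quad\text{and}\quad\rk(I\setminus P)=\rk(I)-1\qquad\text{for every piece $P$ of $I$.}
\end{equation}

We work in the grid $[R^2]^k$. For $I\in\I$, an \emph{$I$-flat} is a subset of the grid obtained by fixing all coordinates outside $I$. When $|I|=1$ we call it a \emph{line}. When $|I|\ge2$, a \emph{box} is a subset of an $I$-flat obtained by restricting $x|_P$ to a list of at most $\beta$ values, for each piece $P$ of $I$.

\begin{lemma}\label{sparse}
For all large $s$ there is a set $U\subseteq[R^2]^k$ that has between $R/2$ and $2R$ points on every line, and at most $B$ points in every box.
\end{lemma}

\begin{proof}
Put each point in $U$ independently with probability $1/R$. There are at most $kR^{2k}$ lines. By Chernoff's bound, each violates the condition with probability at most $2e^{-R/8}$. Since $k\log R=o(R)$, the union bound over lines tends to $0$ as $s\to\infty$.

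A nonempty box is determined by $I$ and a sequence of $\beta$ of its points, chosen so that every value of every list occurs. So there are at most $DR^{2k\beta}$ nonempty boxes. Each has at most $\beta^s\le\sqrt R$ points, and therefore contains $B$ or more points of $U$ with probability at most $(\sqrt R)^BR^{-B}=R^{-3k\beta}$. The union bound over boxes is $DR^{-k\beta}$, which also tends to $0$.
\end{proof}

Fix such a set $U$. An \emph{$I$-cell} is the intersection of $U$ with an $I$-flat. For each $I\in\I$ the $I$-cells partition $U$, and we write $A_I(x)$ for the one containing $x$. An $I$-flat is a disjoint union of $R^{2|I|-2}$ lines, so every $I$-cell $A$ satisfies
\begin{equation}\label{cellsize}
\tfrac12R^{2|I|-1}\le|A|\le2R^{2|I|-1}.
\end{equation}

Let $S\subseteq U$ be the set of marked points. An $I$-cell $A$ \emph{selects} points by the following rule, which depends on $S$ only through $S\cap A$.
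\begin{itemize}
\item If $|I|=1$, it selects $x$ if $S\cap A=\{x\}$.
\item If $|I|\ge2$, it selects $x\in S\cap A$ if, for every piece $P$ of $I$, at least $|S\cap A|/\beta$ points of $S\cap A$ agree with $x$ on $P$.
\end{itemize}

\begin{lemma}\label{select}
Every cell selects at most $B$ points. If $|S|\le\beta^\ell$, then every point of $S$ is selected by some cell.
\end{lemma}

\begin{proof}
The first claim is clear if $|I|=1$ or $S\cap A=\emptyset$. Otherwise, for each piece $P$, at most $\beta$ values of $x|_P$ are each taken by at least $|S\cap A|/\beta$ points of $S\cap A$. So the selected points lie in a box, and Lemma \ref{sparse} applies.

For the second claim, fix $x\in S$ and choose $I\in\I$ of least rank such that
$$|S\cap A_I(x)|\le\beta^{\rk(I)}.$$
Such a set exists, because $[k]$ satisfies the inequality. If $\rk(I)=0$, then $S\cap A_I(x)=\{x\}$ and $x$ is selected. Otherwise, let $P$ be any piece of $I$. The points of $A_I(x)$ that agree with $x$ on $P$ are exactly the points of $A_{I\setminus P}(x)$. By \eqref{rank} and the choice of $I$,
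$$|S\cap A_{I\setminus P}(x)|>\beta^{\rk(I)-1}\ge\frac{|S\cap A_I(x)|}{\beta}.$$
Hence $A_I(x)$ selects $x$.
\end{proof}

\section{The Grid Algorithm}

Let $\lambda=\log\log N$. We use the construction of Section \ref{sec:select} with
$$s=\big\lceil2(\lambda\log\lambda)^{1/3}\big\rceil,\qquad\text{and we put}\qquad w=8^s,\quad K=\lceil\log^5N\rceil .$$
For large $N$ we have $\log_2s\le\log\lambda$, so $s\ell\ge s^3/(2\log_2s)\ge4\lambda$. Therefore
\begin{equation}\label{capacity}
\beta^\ell\ge\log N .
\end{equation}
Since $s=o(\lambda)$, $\lambda=o(s^3)$ and $\log|U|\le2k\log R\le2s^34^s$, we also have
\begin{equation}\label{sizes}
\begin{gathered}
B,D,w\le2^{O(s)}=(\log N)^{o(1)},\qquad\log K=o(\log R),\\
\log(D|U|)=o(w),\qquad|U|=N^{o(1)}.
\end{gathered}
\end{equation}

The nodes are assigned the following roles in advance, according to their names.
\begin{itemize}
\item A \emph{block} consists of $Dw$ nodes, divided into \emph{parts} of $w$ nodes, one part for each $I\in\I$. A \emph{region} consists of $|U|$ blocks, labelled by the points of $U$. We form $\lfloor N/(2Dw|U|)\rfloor=N^{1-o(1)}$ regions. Together they contain between $N/4$ and $N/2$ nodes.
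\item Each block is responsible for a \emph{territory} of at most $4Dw$ nodes. The territories partition the whole network, which is possible because there are at least $N/(4Dw)$ blocks.
\item Every region has its own copy of each cell, which we regard as a set of blocks. The \emph{district} of an $I$-cell is the union of the $I$-parts of its blocks. All districts are disjoint. By \eqref{cellsize}, the district of an $I$-cell has between $M_I/2$ and $2M_I$ nodes, where $M_I=wR^{2|I|-1}\ge R$.
\item Every cell of every region has an \emph{office} of $K$ further nodes. Let $O_I$ be the union of the offices of all $I$-cells. There are at most $N/M_I$ such cells, and at least one in each region, so
\begin{equation}\label{offices}
N^{1-o(1)}\le|O_I|\le NK/M_I .
\end{equation}
\item A \emph{starting set} $X_0$ consists of $Dw$ further nodes, divided into parts like a block.
\end{itemize}
The offices contain at most $DNK/R=o(N)$ nodes in total. So we can take the blocks, the offices, $X_0$ and the source to be pairwise disjoint.

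The algorithm has five phases, all of which start and end at predetermined times.
\begin{itemize}
\item \emph{Phase 1.} The source seeds $X_0$ with $s$ messages. This is followed by $\lceil\log_{1+p}(Dw)\rceil$ steps of gossip in $X_0$.

\item \emph{Phase 2.} The following is done for all $I\in\I$ in parallel. The informed nodes of the $I$-part of $X_0$ seed $O_I$, with one message each. This is followed by $\lceil\log_{1+p}|O_I|\rceil$ steps of gossip in $O_I$. The nodes of an office that are now informed are its \emph{clerks}, and the clerk with the least name is its \emph{head}.

\item \emph{Phase 3.} For each $I$, this phase starts as soon as Phase 2 ends for that $I$. The clerks of each $I$-cell seed its district, with one message each. This is followed by $\lceil\log_{1+p}(2M_I/(cK))\rceil$ steps of gossip in the district. A seeding message carries the name of its clerk. Each district node keeps one clerk name from the first messages it receives, and attaches it to its own messages. While the gossip is running, the clerks hold a roll call in their office. If it gives no output, they send nothing more.

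\item \emph{Phase 4.} This phase starts when Phase 3 has ended for every $I$. Call a block \emph{good} if each of its parts has at least $cw$ informed nodes at this time, and \emph{bad} otherwise. Every block holds a roll call. A block continues only if the roll call outputs a set $Y$ which shows that the block is good. In that case the nodes of $Y$ divide the territory between them and send a message to each of its nodes, in $\lceil4/c\rceil$ steps. Then, in each part, the least node of $Y$ sends the label of the block to the clerk whose name it keeps. In one more step, each clerk forwards all labels it has received to its head.

\item \emph{Phase 5.} Each head marks the blocks of its cell whose labels it has not received, and applies the selection rule. It lists the nodes in the territories of the selected blocks. There are at most $4BDw$ of them. If the office has at least $4BDw$ clerks, the head passes the list to the first $4BDw$ clerks by doubling, and the $j$-th clerk sends a message to the $j$-th node of the list.
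\end{itemize}

Larger cells have fewer offices, so they finish Phase 2 earlier and have more time for Phase 3. The next lemma shows that these two effects cancel.

\begin{lemma}\label{time}
The grid algorithm takes at most $L+O(s)$ steps.
\end{lemma}

\begin{proof}
Phase 1 takes $O(s)$ steps. The roll call in an office takes $O(\log K)$ steps. As $M_I\ge R$ and $\log K=o(\log R)$, it ends before the gossip in the district does. By \eqref{offices}, for each $I$, Phases 2 and 3 together take at most
$$\log_{1+p}\frac{NK}{M_I}+\log_{1+p}\frac{2M_I}{cK}+4=L+O(1)$$
steps. Phase 4 takes $O(\log(Dw))=O(s)$ steps, and Phase 5 takes $O(\log(BDw))=O(s)$ steps.
\end{proof}

\begin{lemma}\label{clerks}
With high probability, every office has at least $cK$ clerks.
\end{lemma}

\begin{proof}
Apply Lemma \ref{gossip} to $X_0$ with $m=s$. The probability that some part of $X_0$ has fewer than $cw$ informed nodes after Phase 1 is at most
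$$\exp(-s^{1/4})+D\exp(-2c^2w)=o(1).$$
Condition on an outcome of Phase 1 in which this does not happen. No office node has been addressed, so their statuses are still independent. By \eqref{sizes} and \eqref{offices}, Lemma \ref{gossip} applies to each $O_I$ with $m=\lceil cw\rceil$. The probability that some office has fewer than $cK$ clerks is therefore at most
$$D\exp(-(cw)^{1/4})+N\exp(-2c^2K),$$
which tends to $0$.
\end{proof}

\begin{lemma}\label{bad}
With high probability, every region has at most $\log N$ bad blocks.
\end{lemma}

\begin{proof}
Condition on an outcome of Phases 1 and 2 in which every office has at least $cK$ clerks. These phases do not involve the districts, and the districts are disjoint. So the gossip processes in different districts are independent. Lemma \ref{gossip} applies to each of them with $m=\lceil cK\rceil$, because $m\le\sqrt{R/2}$.

Let $\mathcal E$ be the event that at least a $2c$ fraction of every district is informed at the end of Phase 3. It fails with probability at most $N\exp(-(cK)^{1/4})=o(1)$.

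Put $n=\lceil\log N\rceil$. Choose a region, $n$ of its blocks, and one part in each of these blocks. There are at most $N(D|U|)^n$ choices. Suppose that every chosen part has fewer than $cw$ informed nodes. Then, in each district that contains chosen parts, their union $X'$ has fewer than $c|X'|$ informed nodes. The sizes of these unions add up to $wn$. By independence and the second claim of Lemma \ref{gossip}, the probability that this happens together with $\mathcal E$ is at most $\exp(-2c^2wn)$. By \eqref{sizes}, the probability that $\mathcal E$ holds and some region has $n$ or more bad blocks is thus at most
$$N\big(D|U|e^{-2c^2w}\big)^n\le Ne^{-2n}\le\frac1N .$$
Together with Lemma \ref{clerks}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume the conclusions of Lemmas \ref{clerks} and \ref{bad}. By Lemma \ref{roll}, the roll call succeeds in every office, so every clerk knows all clerks of its office and its head. The roll call also succeeds in every good block, so all active nodes in the territory of a good block are informed in Phase 4.

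Every node informed by the gossip in a district keeps the name of a clerk of the corresponding cell. Hence the label of a good block reaches the heads of all $D$ cells containing it. A bad block sends no label, since its roll call either gives no output or shows that the block is bad. So if $S\subseteq U$ is the set of bad blocks of a region, the head of each cell $A$ of that region marks exactly $S\cap A$.

By \eqref{capacity} we have $|S|\le\beta^\ell$, so Lemma \ref{select} shows that every bad block is selected by some head. By \eqref{sizes} we have $4BDw\le cK$, so this head has enough clerks, and every node in the territory of the block is sent a message in Phase 5. The territories cover the network, so all active nodes are informed. By Lemma \ref{time}, $T\le L+O(s)$.
\end{proof}

\section{The Lower Bounds}

Our estimates will be uniform over deterministic algorithms. They then extend to randomized algorithms by conditioning on all random choices, so we assume that the algorithm is deterministic.

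The \emph{state} of a node consists of its status and the list of all messages addressed to it so far. We record this list for inactive nodes too. A node is \emph{reached} if it is the source or its list is nonempty. What a node sends is a function of its name, its state and the time, and only active reached nodes send. In a state for which the algorithm gives no instruction, a node sends nothing.

A \emph{position} consists of a time, the lists of all nodes at that time, and prescribed statuses for a set of \emph{fixed} nodes that includes all reached nodes. The other nodes are \emph{free}, and are active independently with probability $p$. A run up to a given time depends only on the statuses of the reached nodes. So conditioning on the lists and on these statuses gives a position in which exactly the reached nodes are fixed. We say that this position \emph{arises} at that time.

Given a position, run the algorithm for $r$ more steps, and let $Q$ be the number of nodes that are still not reached.

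\begin{lemma}\label{basic}
\textup{(a)} If two runs of an algorithm differ in the states of at most $n$ nodes at some time, then $t$ steps later they differ in the states of at most $3^tn$ nodes.

\textup{(b)} If a position has at most $N/(2(r+1))$ fixed nodes, and all free nodes are inactive, then $Q\ge N/2$.
\end{lemma}

\begin{proof}
For (a), a node whose state differs affects at most two further nodes in one step, namely its recipients in the two runs. For (b), if $f$ nodes are fixed, then at most $f$ nodes are reached initially and at most $rf$ messages are sent.
\end{proof}

The next lemma reduces both theorems to estimates on $\E Q$.

\begin{lemma}\label{reduce}
Let $0\le j\le L$ and $1\le r\le\frac1{20}\log N$ be integers, let $\eta>0$, and put $t_0=\lfloor L\rfloor-j$. Suppose that $\E Q\ge N^{3/4}$ for every position that arises at time $t_0$ and has at most $\eta N$ fixed nodes. Then
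$$\Pr(T\le t_0+r)\le\frac1{\eta p(1+p)^j}+o(1),$$
where the $o(1)$ term depends only on $N$ and $p$.
\end{lemma}

\begin{proof}
Let $n_t$ be the number of informed nodes at time $t$. The next step reaches at most $n_t$ new nodes, each active with probability $p$, so $\E n_t\le(1+p)^t$. The expected number of nodes reached by time $t_0$ is thus at most
$$1+\sum_{t<t_0}(1+p)^t\le\frac{(1+p)^{t_0}}p\le\frac N{p(1+p)^j}.$$
By Markov's inequality, this number exceeds $\eta N$ with probability at most $1/(\eta p(1+p)^j)$.

Condition on a position in which it does not. By Lemma \ref{basic}(a), changing one free status changes $Q$ by at most $3^r$. As $9^r\le N^{1/4}$, bounded differences gives $\Pr(Q\le N^{3/4}/2)\le\exp(-N^{1/4}/2)$. Given the run up to time $t_0+r$, the unreached nodes are all inactive with probability $(1-p)^Q$. This is $o(1)$ when $Q>N^{3/4}/2$.
\end{proof}

If the final state of every node depended on boundedly many statuses, Lemma \ref{basic}(b) would give $\E Q=\Omega(N)$. With unbounded fan-in this need not be so. We get around this one step at a time, by discarding the messages to nodes of very high fan-in and fixing the inputs of nodes of intermediate fan-in.

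\begin{lemma}\label{gap}
Let $r\ge1$ and $\eta=1/(2(r+1)^2)$. There is $\delta=\delta(p,r)>0$ such that $\E Q\ge\delta N$ for every algorithm and every position with at most $\eta N$ fixed nodes.
\end{lemma}

\begin{proof}
We count steps from the position, and prove the following by downward induction on $t=r,\dots,0$.
\begin{quote}
For every integer $a\ge1$ there is $\delta_t(a)>0$, depending only on $p,r,t,a$, with this property. If at most $(t+1)\eta N$ nodes are fixed, and the state of each node after $t$ steps is a function of at most $a$ free statuses, then $\E Q\ge\delta_t(a)N$.
\end{quote}
The lemma is the case $t=0$, $a=1$.

Let $t=r$. By Lemma \ref{basic}(b), at least $N/2$ nodes are unreached when all free nodes are inactive. Each of them is unreached whenever the at most $a$ free nodes on which its state depends are inactive. So we may take $\delta_r(a)=(1-p)^a/2$.

Now let $t<r$. Call $u$ a \emph{potential sender} of $v$ if $u$ addresses $v$ in step $t+1$ for some choice of the free statuses. Let $d(v)$ be the number of potential senders of $v$. Each node has at most $2^a$ possible states after $t$ steps, so $\sum_vd(v)\le2^aN$. Put $J=\lceil a2^a/\eta\rceil$ and $d_0=1$, and for $0\le i<J$ define
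$$\gamma_i=\delta_{t+1}\big(a(d_i+1)\big),\qquad d_{i+1}=d_i+\big\lceil2^{a+1}3^r/\gamma_i\big\rceil .$$
These numbers depend only on $p,r,t,a$. The $J$ intervals $(d_i,d_{i+1}]$ are disjoint, so for some $i$,
\begin{equation}\label{medium}
\sum_{v:\ d_i<d(v)\le d_{i+1}}d(v)\le\frac{2^aN}J\le\frac{\eta N}a .
\end{equation}
Call $v$ \emph{small} if $d(v)\le d_i$, \emph{large} if $d(v)>d_{i+1}$, and \emph{medium} otherwise.

Modify the algorithm by suppressing all messages to large nodes in step $t+1$. Let $Q'$ be the number of unreached nodes for the modified algorithm. After step $t+1$ the two runs differ only at large nodes, of which there are at most $2^aN/d_{i+1}$, and from then on they follow the same rules. By Lemma \ref{basic}(a), for all choices of the statuses,
$$|Q-Q'|\le\frac{3^r2^aN}{d_{i+1}}\le\frac{\gamma_iN}2 .$$

Next, condition on all free statuses on which the states, after $t$ steps, of the potential senders of medium nodes depend. By \eqref{medium} there are at most $\eta N$ of these statuses. So each outcome gives a position with at most $(t+2)\eta N$ fixed nodes. Consider step $t+1$ of the modified algorithm in this position. Large nodes receive nothing. Medium nodes receive messages that do not depend on the free statuses. The new state of a small node is determined by its old state and the old states of at most $d_i$ potential senders. Hence every state after $t+1$ steps is a function of at most $a(d_i+1)$ free statuses.

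By the induction hypothesis, the conditional expectation of $Q'$ is at least $\gamma_iN$ for every outcome. It follows that $\E Q\ge\gamma_iN/2$, and we may take $\delta_t(a)=\frac12\min_{0\le i<J}\gamma_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unbounded}]
For an integer $C\ge0$, let $\pi_N(C)$ be the supremum of $\Pr(T\le L+C)$ over all algorithms. Fix $j$, and put $r=j+C+1$ and $\eta=1/(2(r+1)^2)$. By Lemma \ref{gap}, the hypothesis of Lemma \ref{reduce} holds for all algorithms once $N$ is large. Since $\lfloor L\rfloor-j+r\ge L+C$, we get
$$\limsup_{N\to\infty}\pi_N(C)\le\frac{2(j+C+2)^2}{p(1+p)^j}.$$
Letting $j\to\infty$ shows that $\pi_N(C)\to0$ for every $C$. Choose $N_1<N_2<\cdots$ such that $\pi_N(C)\le1/C$ for all $N\ge N_C$, and set $g(N)=C$ for $N_C\le N<N_{C+1}$.
\end{proof}

For bounded fan-in, the following estimate takes the place of Lemma \ref{gap}. Put $\mu=\min(p,1-p)$.

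\begin{lemma}\label{degree}
Suppose that the algorithm has fan-in at most $\Delta$. For every position that arises and has at most $N/(2(r+1))$ fixed nodes,
$$\E Q\ge\frac N2\,\mu^{(\Delta+1)^r}.$$
\end{lemma}

\begin{proof}
Regard the free statuses as $0/1$ variables. Every assignment to them gives a run of the algorithm, so the fan-in bound holds for all assignments. We claim that any real function of the state of one node after $t$ steps is a polynomial of degree at most $(\Delta+1)^t$. This is clear for $t=0$.

For the induction step, fix a node $v$. For each node $u$ and each of the finitely many messages $m$ that it may send, let $z_{u,m}$ be the indicator that $u$ sends $m$ to $v$ in step $t+1$. Each $z_{u,m}$ has degree at most $(\Delta+1)^t$. At most $\Delta$ of these indicators equal $1$, so a product of more than $\Delta$ distinct ones vanishes. Thus any function of them is a polynomial of degree at most $\Delta$ in them. The indicator of a given new state of $v$ is the product of such a function with the indicator of an old state of $v$. Its degree is at most $(\Delta+1)^{t+1}$, and the claim follows by linearity.

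A nonzero multilinear polynomial of degree $n$ is nonzero with probability at least $\mu^n$. Indeed, choose a monomial of degree $n$ that occurs in it. Whatever the values of the other variables, some assignment to the variables of this monomial makes the polynomial nonzero. By Lemma \ref{basic}(b), for at least $N/2$ nodes the indicator of being unreached after $r$ steps is a nonzero polynomial. Summing over these nodes proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fanin}]
Let $r$ be the largest integer with $(\Delta+1)^r\le\log N/(5\log(1/\mu))$. Since $\Delta\le(\log N)^{o(1)}$,
$$r=(1-o(1))\frac{\log\log N}{\log(\Delta+1)}\longrightarrow\infty .$$
Take $\eta=1/(2(r+1))$ and $j=\lceil\sqrt r\rceil$. By Lemma \ref{degree}, the positions in Lemma \ref{reduce} satisfy $\E Q\ge N^{4/5}/2\ge N^{3/4}$. Therefore
$$\Pr\big(T\le\lfloor L\rfloor+r-j\big)\le\frac{2(r+1)}{p(1+p)^{\sqrt r}}+o(1)=o(1).$$
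As $\lfloor L\rfloor+r-j=L+(1-o(1))r$, the theorem follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} N. Alon and F. R. K. Chung, \emph{Explicit construction of linear sized tolerant networks}, Discrete Mathematics 72 (1988), 15--19.

\bibitem{CR} S. Chaudhuri and J. Radhakrishnan, \emph{The complexity of parallel prefix problems on small domains}, Information and Computation 138 (1997), 1--22.

\bibitem{DKR} M. Dietzfelbinger, M. Kuty{\l}owski and R. Reischuk, \emph{Exact lower time bounds for computing Boolean functions on CREW PRAMs}, Journal of Computer and System Sciences 48 (1994), 231--254.

\bibitem{DP} K. Diks and A. Pelc, \emph{Optimal adaptive broadcasting with a bounded fraction of faulty nodes}, Algorithmica 28 (2000), 37--50.

\bibitem{DDMM} B. Doerr, C. Doerr, S. Moran and S. Moran, \emph{Simple and optimal randomized fault-tolerant rumor spreading}, Distributed Computing 29 (2016), 89--104.

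\bibitem{DK} B. Doerr and A. Kostrygin, \emph{Randomized rumor spreading revisited}, Proc. ICALP 2017. Long version: arXiv:2303.11150.

\bibitem{DDPW} D. Dolev, C. Dwork, N. Pippenger and A. Wigderson, \emph{Superconcentrators, generalizers and generalized connectors with limited depth}, Proc. STOC 1983, 42--51.

\bibitem{Friedman} J. Friedman, \emph{A proof of Alon's second eigenvalue conjecture and related problems}, Memoirs of the American Mathematical Society 195 (2008), no. 910.

\bibitem{FG} A. M. Frieze and G. R. Grimmett, \emph{The shortest-path problem for graphs with random arc-lengths}, Discrete Applied Mathematics 10 (1985), 57--77.

\bibitem{GP} L. Gasieniec and A. Pelc, \emph{Adaptive broadcasting with faulty nodes}, Parallel Computing 22 (1996), 903--912.

\bibitem{GG} Y. Grinshpon and O. Gurel-Gurevich, \emph{Optimal broadcasting in networks with faulty nodes}, arXiv:1709.04885 (2017).

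\bibitem{GI} V. Guruswami and P. Indyk, \emph{Expander-based constructions of efficiently decodable codes}, Proc. FOCS 2001, 658--667.

\bibitem{Hoeffding} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, Journal of the American Statistical Association 58 (1963), 13--30.

\bibitem{HBSD} T. Hoefler, A. Barak, A. Shiloh and Z. Drezner, \emph{Corrected gossip algorithms for fast reliable broadcast on unreliable systems}, Proc. IPDPS 2017.

\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, \emph{Expander graphs and their applications}, Bulletin of the American Mathematical Society 43 (2006), 439--561.

\bibitem{McD} C. McDiarmid, \emph{On the method of bounded differences}, Surveys in Combinatorics 1989, Cambridge University Press, 148--188.

\bibitem{Pittel} B. Pittel, \emph{On spreading a rumor}, SIAM Journal on Applied Mathematics 47 (1987), 213--223.

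\bibitem{Stoeckl} M. Stoeckl, \emph{Streaming algorithms for the missing item finding problem}, Proc. SODA 2023. arXiv:2211.05170.

\bibitem{Upfal} E. Upfal, \emph{Tolerating a linear number of faults in networks of bounded degree}, Information and Computation 115 (1994), 312--320.

\end{thebibliography}
\end{document}
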